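\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{Dynamic path analysis -- Necessary and sufficient conditions\\ for a causal interpretation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clinical survival trials, dynamic path analysis divides a treatment effect among pathways by multiplying regression coefficients fitted in the risk set. Its causal justification, due to Strohmaier et al.\ (2015) and Aalen et al.\ (2020), assumes linear equations with independent errors at discrete times. This leaves out Poisson counts, recurrent events and biomarkers whose variance grows with their mean. We determine exactly how far the assumption can be relaxed. The path formula remains exact whenever the regressions among survivors are linear, even though selection then changes their slopes. For validity throughout the additive hazard model this condition is also necessary: if it fails, the formula is not the effect of any intervention on the covariates. Under the condition we find all combinations of path effects that are causal. Independent errors turn out to be what is needed to separate single paths. Finally, we prove the path formula in continuous time, for interacting processes with jumps and memory. The condition is automatic for mutually exciting recurrent events with additive intensities.
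\end{abstract}

\section{Introduction}
Trials with a time-to-event endpoint record a good deal besides the endpoint, such as laboratory values, hospital admissions and relapses. Mediation analysis uses these records to ask by which routes a treatment acts. A particularly simple method is the dynamic path analysis of Fosen and co-authors \cite{fosen,fosen2}. At each time, every covariate is regressed on its predecessors among the patients at risk, the additive model \cite{aalen89} is fitted to the hazard, and coefficients are multiplied along paths.

As the risk set is selected by survival, it is not obvious that such products are causal effects. Lange and Hansen \cite{lange} settled the case of one normal mediator. The result we improve is Theorem 1 of Strohmaier and co-authors \cite{stroh}. If the covariates obey linear equations with errors independent of the past, then shifting the equations changes the marginal hazard by a sum over paths. Their proof shows that survival preserves the independence of the errors, and hence the slopes. Aalen and co-authors \cite{aalen20} recast the result in terms of separate treatment components \cite{didelez}. They keep the independent errors, name discrete time as a limitation, and expect richer models to need more complicated formulas or simulation.

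Other work has mostly followed two lines. One leaves the product of coefficients behind, for example by using generalised linear models for a single mediator \cite{taddeo} or a mediational g-formula \cite{vanst,mogensen}; the last paper includes an example in continuous time. The other studies estimation of the products \cite{martinussen,anevski} or, by simulation, the related difference method \cite{denz}. To our knowledge no necessary and sufficient condition for the validity of dynamic path analysis has been given.

In this paper we assume, as in \cite{stroh}, that there is no unmeasured confounding, and prove four results.
\begin{enumerate}
\item The path formula holds as soon as the conditional means among survivors are linear. No independence is needed, and single arrows may be intervened on (Theorem \ref{thm:main}).
\item The class of covariate laws so obtained is the largest possible. Outside it there are two hazards that give identical survival at the end of follow-up, under every intervention on the covariates, and for which dynamic path analysis reports different effects (Theorem \ref{thm:converse}). No other definition of a mediated effect can therefore rescue the formula.
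\item Inside the class, the causal combinations of path effects are exactly those given by the formula of Theorem \ref{thm:main}. All single paths are causal if and only if every covariate that influences a later one has an independent error (Theorem \ref{thm:paths}).
\item The path formula extends to jump diffusions with memory (Theorem \ref{thm:cont}). This covers recurrent events with additive intensities (Proposition \ref{prop:count}), for which the method was first intended \cite{fosen2}.
\end{enumerate}

Some ingredients are borrowed. That survival tilts a distribution exponentially is familiar from frailty theory \cite{hougaard}. The laws that appear here are known as affine or compound autoregressive \cite{dfs,car}, and as conditionally reducible exponential families \cite{cv}. Their link with linear regression comes from the theory of cuts \cite{bnk,barlev}, which contains in substance the equivalence of (a) and (b) in Theorem \ref{thm:converse}. The new part of that theorem is that a causal interpretation forces these properties. The law of the survivors corresponds to the forward measure of interest rate theory, which Elliott and van der Hoek \cite{elliott} used to replace Riccati equations by linear ones. Our path sums exploit the same effect.

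Section \ref{sec:dpa} presents the path formula and Section \ref{sec:collider} explains the role of selection. Examples follow in Section \ref{sec:ex} and a discussion in Section \ref{sec:disc}. The appendix contains the precise statements and then the proofs.

\section{Dynamic path analysis}\label{sec:dpa}
Let $T$ be the survival time and $N$ its counting process. Covariates $X_1,\dots,X_n$ are measured in this order, and we write $X_{<k}=(X_1,\dots,X_{k-1})$. Typically $X_1$ is the treatment. The hazard is additive,
\begin{equation}\label{haz}
\alpha_t(x)=\beta_0(t)+\sum_{k=1}^n\beta_k(t)x_k ,
\end{equation}
with cumulative coefficients $B_k(t)=\int_0^t\beta_k(s)\dd s$. The regressions fitted at time $t$ are
\begin{equation}\label{reg}
E[X_k\mid X_{<k}=y,\ T>t]=b_k(t,y):=b_{k,0}(t)+\sum_{j<k}b_{k,j}(t)y_j .
\end{equation}
The path $X_{i_1}\to\dots\to X_{i_r}\to N$ is assigned the local effect $b_{i_2,i_1}(t)\cdots b_{i_r,i_{r-1}}(t)\beta_{i_r}(t)$. The sum $\theta_k(t)$ of these effects over all paths that start in $X_k$ satisfies
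\begin{equation}\label{theta}
\theta_k(t)=\beta_k(t)+\sum_{l>k}\theta_l(t)b_{l,k}(t).
\end{equation}

We consider interventions that add $V_k$ to $X_k$, let $X_k$ respond to $X_j$ as though it were $X_j+v_{k,j}$, and let the hazard respond to $X_j$ as though it were $X_j+v_{N,j}$. Path tracing predicts that the marginal hazard changes by
\begin{equation}\label{formula}
\Delta(t)=\sum_{j}\beta_j(t)v_{N,j}+\sum_k\theta_k(t)\Big\{V_k+\sum_{j<k}b_{k,j}(t)v_{k,j}\Big\}.
\end{equation}
In \cite{stroh} this is proved for $v=0$ and independent errors. We prove it from \eqref{haz} and \eqref{reg} alone.

\subsection{Parameter estimation}
No new estimator is required. If censoring is independent of the covariates and of $T$, the risk set is a sample of the survivors, and the procedure of \cite{fosen} estimates the integral of \eqref{formula}. The slopes must be refitted at every event time, also between measurements. All our results concern the population values of these estimators.

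\section{Survival collider issue}\label{sec:collider}
\subsection{Selection can change the slopes}
Take a treatment $X_1$ and one baseline mediator $X_2$. Among the survivors at time $t$, the law of $X_2$ given $X_1$ is reweighted by $e^{-B_2(t)x_2}$. If $X_2$ is Poisson with mean $\lambda_0+\lambda_1X_1$, it stays Poisson and its mean is multiplied by $e^{-B_2(t)}$. Thus \eqref{reg} holds with $b_{2,1}(t)=\lambda_1e^{-B_2(t)}$. The slope drifts although no patient's mediator changes.

\subsection{The changed slopes are the causal ones}
One might want to remove this drift as a collider bias. However, differentiation in $t$ shows that
\[
-\log E\big[e^{-B_2(t)X_2}\mid X_1=y\big]=\int_0^t\beta_2(s)\,E[X_2\mid X_1=y,\ T>s]\,\dd s .
\]
The left side is the contribution of the mediator to the cumulative marginal hazard when it responds to treatment $y$. The mediated effect is therefore $\beta_2(t)b_{2,1}(t)$, with the drifting slope. With several mediators, an intervention on a later one could also alter the selection acting on the earlier ones. Linearity of \eqref{reg} is what prevents this.

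\subsection{A test that every causal effect must pass}
Suppose that all covariates have been measured, and that the hazard depends on $X_2$ for a year and then on $X_3$ for a year. Exchanging the two years changes nobody's probability of surviving both. It cannot change the effect of any intervention on the covariates at the end of the second year. A cumulative path effect, on the other hand, is a line integral along the curve $B(t)$, and may depend on the route. To be causal it must be the integral of a closed differential form. Our converse results come from finding out when these forms are closed.

\section{Worked examples}\label{sec:ex}
\subsection{Two count mediators}
Let $X_1\in\{0,1\}$, let $X_2$ be Poisson with mean $1+X_1$, and let $X_3$ be Poisson with mean $1+X_1+X_2$, all at baseline. For the hazard $\alpha_t=X_3$ we have $b_{3,2}(t)=e^{-t}$ and $b_{2,1}(t)=\exp(e^{-t}-1)$. By Theorem \ref{thm:main}, switching on the treatment for $X_2$ alone raises the marginal hazard by exactly $e^{-t}\exp(e^{-t}-1)$. At $t=1$ this is $0.196$, whereas the baseline slopes would give $1$.

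\subsection{A single path that is not causal}
In the same population, let the hazard be $X_2$ for one year and $X_3$ for one year. Now $b_{3,2}=e^{-B_3}$ and $b_{2,1}=\exp(-B_2-1+e^{-B_3})$. Integration gives the following cumulative effects at two years.
\begin{center}
\begin{tabular}{lccc}
\hline
Order in the hazard & $X_1\to X_2\to N$ & $X_1\to X_2\to X_3\to N$ & Sum\\
\hline
$X_2$, then $X_3$ & 0.6321 & 0.1724 & 0.8045\\
$X_3$, then $X_2$ & 0.3359 & 0.4685 & 0.8045\\
\hline
\end{tabular}
\end{center}
The sum, $1-\exp(e^{-1}-2)$, is causal. Neither of its parts is.

\subsection{Two binary mediators}
Let $X_1,X_2,X_3$ be binary, with all eight cells possible, and put $p_{ij}=P(X_3=1\mid X_1=i,X_2=j)$. Condition (a) of Theorem \ref{thm:converse} reads
\[
(1-p_{00}z)(1-p_{11}z)=(1-p_{01}z)(1-p_{10}z)\quad\text{for $z$ in an interval}.
\]
It forces $\{p_{00},p_{11}\}=\{p_{01},p_{10}\}$, so $X_3$ can depend on only one of its predecessors. Suppose that it depends on both, perhaps exactly linearly, and that treatment affects $X_2$. The total effect $\int\theta_1$ is causal, being the difference in cumulative hazard between the arms. By part (d) of the theorem, the effect $\int\theta_2b_{2,1}$ attributed to the first mediator is not.

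\section{Discussion}\label{sec:disc}
Dynamic path analysis does not depend on the absence of selection effects. It depends on linearity of the regressions in the risk sets, which can be examined in the data. Slopes that drift between measurements are compatible with a causal reading. They do limit how finely an effect may be divided: the paths that continue from an arrow with a drifting slope should be reported together. This resembles the recanting witness criterion \cite{avin}, although that criterion concerns identification of a given counterfactual, while we ask whether a given statistic equals any causal effect.

The converse results are about validity throughout the model \eqref{haz}. They do not exclude agreement for a particular hazard, or in a submodel where only one covariate at a time enters the hazard. In continuous time we prove sufficiency only, and we do not study estimators there. Absence of confounding remains an untestable assumption.

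\appendix
\section*{APPENDIX: The range of validity of the path formula}

\section{The statistical model}
\subsection{Covariates}
The variable $X_k$ is measured at time $t_k$ if $T>t_k$, where $0\le t_1\le\dots\le t_n<\tau$. Let $K_k(y,\dd x)$ be its law given $X_{<k}=y$ and $T>t_k$. This kernel has a finite mean and is defined for $y$ in a Borel set $D_{k-1}\subset\R^{k-1}$, with $(y,x)\in D_k$ for $K_k(y,\cdot)$-almost all $x$. Put
\[
\psi_k(u,y)=-\log\int e^{-ux}K_k(y,\dd x).
\]
Let $Q$ be the law on $\R^n$ composed from $K_1,\dots,K_n$. For $y\in D_m$, let $Q(\cdot\mid y)$ be the law obtained by setting the first $m$ coordinates to $y$ and using the remaining kernels.

\subsection{Additive hazards}
A hazard \eqref{haz} is \emph{admissible} if its coefficients are integrable on $[0,\tau]$, $\beta_k(t)=0$ for $t\le t_k$, and $\alpha_t\ge0$ on the support of $Q$. Write $B=(B_1,\dots,B_n)$ and $H_t(x)=B_0(t)+B(t)\cdot x$. Multiplying the successive conditional laws gives $P(T>t)=E_Qe^{-H_t(X)}$. It also shows that the measured covariates of the survivors follow the law proportional to $e^{-H_t}Q$. Thus $Q$ is only a device for calculation, and no values after death are postulated. The marginal hazard is $\alpha^0_t=-\frac{\dd}{\dd t}\log P(T>t)$.

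\subsection{Linear regression among survivors}
The precise form of \eqref{reg} is the following.
\begin{itemize}
\item[(L)] There are bounded measurable $b_{k,j}(t)$ such that, for all $k$, $y\in D_{k-1}$ and $t\in(t_k,\tau]$,
\[
E_Q[X_ke^{-H_t}\mid y]\big/E_Q[e^{-H_t}\mid y]=b_k(t,y),
\]
both expectations being absolutely convergent.
\end{itemize}
By \eqref{theta}, $\theta_k(t)=0$ for $t\le t_k$, so the values of $b_k$ at these times play no role.

\section{Causal inference}
\subsection{Interventions}
Under the intervention $(V,v)$, we draw $Z_k$ from $K_k(X_{<k}+v_k,\cdot)$, set $X_k=Z_k+V_k$, and use the hazard $\alpha_t(X+v_N)$. This is a shift version of the edge interventions of \cite{edge}. The causal assumption is that the kernels and the hazard function are otherwise unchanged. The intervention is \emph{feasible} if, almost surely, $X_{<k}+v_k\in D_{k-1}$ for all $k$ and the new hazard is non-negative. Let $\tilde\alpha^0_t$ be the resulting marginal hazard.

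\begin{thm}\label{thm:main}
Assume (L). For every feasible intervention,
\[
\tilde\alpha^0_t-\alpha^0_t=\Delta(t)\qquad\text{for almost all }t\le\tau,
\]
with $\Delta$ as in \eqref{formula}. The same holds if the first $m$ covariates are set to a common value $y\in D_m$ in both regimes and $V_k=0$, $v_k=0$ for $k\le m$.
\end{thm}

In the model of \cite{stroh}, $D_k=\R^k$ and $X_k$ is an affine function of $X_{<k}$ plus an independent error $W_k$. Then $H_t$ is a constant plus a linear combination of the $W_k$. Each term is bounded below, because the terms are independent and $H_t\ge0$. The weight $e^{-H_t}$ factorises, so (L) holds with constant slopes. Taking $v=0$ recovers their Theorem 1.

For mediation, set a binary treatment $X_1$ to $0$ and take $v_{k,1}=1$ for $k$ in a set $\mathcal M$. The treatment component that acts on these variables has the effect $\sum_{k\in\mathcal M}\theta_k(t)b_{k,1}(t)$. The other variables may be time-dependent confounders that are themselves affected by treatment.

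\subsection{Necessity}
We now drop (L), keep $Q$ fixed and let the hazard vary. We assume the following.
\begin{itemize}
\item[(R)] $Q$ has a finite, non-singular covariance matrix. The convex cone $C$ of all $B\in\R^n$ for which $B\cdot x$ is bounded below on the support of $Q$ has a non-empty interior $\Omega$.
\end{itemize}
The second requirement holds if each covariate is bounded on one side. For $B\in C$, let $Q_B\propto e^{-B\cdot x}Q$ and let $b_{k,j}[B]$ be the least squares slopes of $X_k$ on $X_{<k}$ under $Q_B$. Whether or not (L) holds, dynamic path analysis uses $b_{k,j}(t)=b_{k,j}[B(t)]$, and so do we in \eqref{theta} and \eqref{formula}. For a path $p=(i_1<\dots<i_r)$, $r\ge1$, let $b_p$ be the product of the slopes along it. Its cumulative effect is
\[
\int_0^\tau b_p[B(t)]\,\beta_{i_r}(t)\,\dd t .
\]
A \emph{path contrast} is a linear combination of these integrals with fixed weights, regarded as a function of the hazard. An example is $\int_0^\tau\Delta(t)\dd t$.

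A path contrast is \emph{causal} if there are finitely many laws $Q^i$ on $\R^n$ and numbers $a_i$, not depending on the hazard, such that it equals
\[
\sum_i a_i\big(-\log E_{Q^i}e^{-H_\tau}\big)
\]
for every admissible hazard. In words, it compares cumulative marginal hazards between regimes for the covariates. The regimes are arbitrary, and may be dynamic, randomised or defined by nested counterfactuals. A path contrast is \emph{order-free} if it agrees for any two admissible hazards that vanish up to $t_n$ and have the same function $H_\tau$. Every causal contrast is order-free. Since nobody dies before $t_n$ in this comparison, failure to be order-free also rules out interventions that draw mediators from the survivors' distributions at the measurement times.

We call $Q$ \emph{affine} if for each $k\ge2$ there is an open interval on which $\psi_k$ is finite and
\begin{equation}\label{affine}
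\psi_k(u,y)=\psi_{k,0}(u)+\sum_{j<k}\psi_{k,j}(u)y_j
\end{equation}
for all $y$ outside a null set. Examples of such kernels are linear equations with independent errors, Poisson laws with linear mean, gamma laws with linear shape, binomial laws with a linear number of trials, and convolutions of these.

\begin{thm}\label{thm:converse}
Under (R) the following are equivalent.
\begin{itemize}
\item[(a)] $Q$ is affine.
\item[(b)] After removal of null sets from the $D_k$, condition (L) holds for every admissible hazard.
\item[(c)] The contrast $\int_0^\tau\Delta(t)\dd t$ is causal for every $(V,v)$.
\item[(d)] For each $k<n$ there is one choice of $(V_k,v_k)$ such that $\rho_k=V_k+\sum_{j<k}v_{k,j}b_{k,j}$ is not identically zero on $\Omega$ and $\int_0^\tau\rho_k[B(t)]\theta_k(t)\dd t$ is order-free.
\end{itemize}
They all hold if (L) holds for a single admissible hazard for which none of $\theta_2,\dots,\theta_n$ vanishes almost everywhere.
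\end{thm}

With $V_k=1$ and $v_k=0$, part (d) concerns just the shift formula of \cite{stroh}, evaluated with the survivors' slopes. If $X_1$ is a binary treatment with an arrow to every mediator, one may instead use the effects of these arrows for $k\ge2$, the case $k=1$ being automatic.

\subsection{Causal pathways and path-effects}
Call the arrow $j\to k$ \emph{rigid} if $b_{k,j}$ is constant on $\Omega$. Call $l$ a \emph{child} of $k$ if $b_{l,k}$ is not identically zero.

\begin{thm}\label{thm:paths}
Assume (R).
\begin{itemize}
\item[(i)] If $Q$ is affine, a path contrast is causal if and only if it is order-free, and if and only if it equals $\int_0^\tau\Delta(t)\dd t$ for some fixed $(V,v)$.
\item[(ii)] If $Q$ is affine and $b_p\not\equiv0$, the effect of the single path $p$ is causal if and only if all its arrows are rigid, with the exception that the last arrow need not be rigid if $i_r$ has no child.
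\item[(iii)] All single path effects are causal if and only if $Q$ is affine and every $X_k$ that has a child is a linear function of $X_{<k}$ plus an error independent of $X_{<k}$.
\end{itemize}
\end{thm}

\subsection{Mediators in continuous time}
Now let $Q$ be the law of a c\`adl\`ag semimartingale $X=(X^1,\dots,X^d)$ on $[0,\tau]$, with canonical filtration $(\mathcal F_s)$. Baseline variables are components that stay constant. We assume that $X_0$ is bounded and that distinct components have zero quadratic covariation. The component $X^k$ has drift $a^k_s(X)$, diffusion coefficient $c^k_s(X)$ and jump intensity $\nu^k_s(X,\dd z)$. Here drift means that $X^k-\int a^k_s\dd s$ is a local martingale. These characteristics are predictable functionals of the path, the $\nu^k_s$ live on a fixed bounded set, and
\begin{equation}\label{growth}
|a^k_s(x)|+c^k_s(x)+\int z^2\nu^k_s(x,\dd z)\le \kappa\big(1+\sup_{r\le s}|x_r|\big)
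\end{equation}
for a constant $\kappa$.

A \emph{linear functional of the past at $s$} is a map $\ell(x)=\sum_j\int_{[0,s]}x^j_r\,\mu_j(\dd r)$ with signed measures $\mu_j$. Its \emph{step response} $\mu_j([r,s])$ is its reaction to a unit step in $x^j$ at time $r$. All families of such functionals below are measurable in their time indices and have bounded total variation. All intercepts are bounded and measurable.

The hazard is $\alpha_t(X)=\beta_0(t)+\ell^N_t(X)\ge0$, where $\ell^N_t$ is a linear functional of the past at $t$ with step responses $\beta_j(r,t)$. With $H_t=\int_0^t\alpha_s\dd s$, the paths of the survivors at $t$ follow $Q_t\propto e^{-H_t}Q$. The counterpart of (L) is:
\begin{itemize}
\item[(L$'$)] For every $t$, the drift of $X^k$ under $Q_t$ at times $s\le t$ is $b^k_{s,t}(X)=b_{k,0}(s,t)+\ell^k_{s,t}(X)$, where $\ell^k_{s,t}$ is a linear functional of the past at $s$, with step responses $b_{k,j}(r,s,t)$.
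\end{itemize}
Let $\theta$ be the unique bounded solution of the linear Volterra equation
\begin{equation}\label{volterra}
\theta_j(r,t)=\beta_j(r,t)+\sum_k\int_r^t\theta_k(s,t)\,b_{k,j}(r,s,t)\,\dd s .
\end{equation}
Its Neumann series is the sum over all time-ordered paths from $X^j$ at time $r$ to $N$ at time $t$, including those that go round feedback loops.

An intervention consists of bounded measurable functions $V_k(s)$ and c\`adl\`ag paths $v_k,v_N$ in $\R^d$. Let $\tilde Q$ be any law of the above kind under which $X^k$ has drift $a^k_s(X+v_k)+V_k(s)$, diffusion coefficient $c^k_s(X+v_k)$ and jump intensity $\nu^k_s(X+v_k,\cdot)$. The new hazard is $\alpha_t(X+v_N)$, assumed non-negative. We require \emph{positivity}: for each $k$ and almost all $s$, the law of $X+v_k$ under $\tilde Q$ is absolutely continuous with respect to $Q$ on the $\sigma$-field generated by $a^k_s,c^k_s,\nu^k_s$ and the $b^k_{s,t}$, $t\ge s$. The laws of the whole paths may be mutually singular.

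\begin{thm}\label{thm:cont}
Under (L$'$) and positivity, the intervention changes the marginal hazard given $X_0$ by
\[
\ell^N_t(v_N)+\sum_k\int_0^t\theta_k(s,t)\big\{V_k(s)+\ell^k_{s,t}(v_k)\big\}\dd s
\qquad\text{for almost all }t\le\tau .
\]
\end{thm}

\begin{prop}\label{prop:count}
Suppose that each component is a baseline variable or a counting process. Let each counting component $X^k$ have an additive intensity $\lambda^k_s$, that is, an intercept plus a linear functional of the strict past, with step responses $g_{k,j}(r,s)$. If $g_{k,j}\ge0$ and $\beta_j\ge0$ whenever $X^j$ is a counting process, then (L$'$) holds.
\end{prop}

The coefficients of treatment and other baseline variables may have either sign.

\section*{Proofs}
\subsection*{Proof of Theorem \ref{thm:main}}
Put $\Theta_k(t)=\int_0^t\theta_k(s)\dd s$ and $G_k(t,y)=\int_0^t\theta_k(s)b_k(s,y)\dd s$, an affine function of $y\in\R^{k-1}$. By \eqref{theta}, $\alpha_s(x)-\sum_k\theta_k(s)\{x_k-b_k(s,x_{<k})\}$ does not depend on $x$. Hence, for a deterministic function $\Gamma$,
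\begin{equation}\label{decomp}
H_t(x)=\Gamma(t)+\sum_{k=1}^n\big\{\Theta_k(t)x_k-G_k(t,x_{<k})\big\},\qquad x\in\R^n .
\end{equation}

\begin{lem}\label{lem:key}
Under (L), $\psi_k(\Theta_k(t),y)=G_k(t,y)$ for all $k$, $t\le\tau$ and $y\in D_{k-1}$.
\end{lem}
\begin{proof}
Assume the claim for all $l>k$, which is no restriction when $k=n$. Integrate $e^{-H_t}$ successively over $x_n,\dots,x_{k+1}$. Each corresponding factor from \eqref{decomp} integrates to one. The remaining weight on $x_k$ is proportional to $e^{-\Theta_k(t)x_k}$. So for $t>t_k$, (L) says that $K_k(y,\cdot)$ tilted by this weight has mean $b_k(t,y)$.

The range of $\Theta_k$ is a compact interval $I$ containing $0$. If $I=\{0\}$, then $\theta_k=0$ almost everywhere and the claim is trivial. Otherwise $\int(1+|x|)e^{-ux}K_k(y,\dd x)$ is finite at both ends of $I$. By dominated convergence, $\psi_k(\cdot,y)$ is continuously differentiable on $I$, and its derivative is the tilted mean. Thus $\psi_k(\Theta_k(t),y)$ is absolutely continuous in $t$, vanishes at $0$, and has derivative $\theta_k(t)b_k(t,y)$ almost everywhere.
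\end{proof}

Under the intervention, substitution of $X_k=Z_k+V_k$ in \eqref{decomp} and the affinity of $G_k$ give
\[
H_t(X+v_N)=\Gamma(t)+\int_0^t\Delta(s)\dd s+\sum_k\big\{\Theta_k(t)Z_k-G_k(t,X_{<k}+v_k)\big\}.
\]
By Lemma \ref{lem:key} and feasibility, the exponential of minus the $k$th summand has conditional mean one given $X_{<k}$. The survival function is therefore $\exp\{-\Gamma(t)-\int_0^t\Delta\}$, and without intervention it is $e^{-\Gamma(t)}$. If the first $m$ covariates are fixed, the first $m$ summands are constants common to both regimes. \qed

\subsection*{Proof of Theorem \ref{thm:converse}}
We first restrict $D_k$ to those $y$ for which $Q(\cdot\mid y)$ has finite second moments and is concentrated on the support of $Q$. This removes a null set. Finitely many further null sets will be removed without comment; working downwards from $k=n$, this can be done so that the kernels still lead from $D_{k-1}$ into $D_k$.

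By (R), $D_k$ contains an affine basis $y^0,\dots,y^k$ of $\R^k$. A function $f$ on $D_k$ is affine exactly when $f(y)=\sum_i\pi_i(y)f(y^i)$, where the $\pi_i(y)$ are the barycentric coordinates. It follows that pointwise limits of affine functions are affine. We also obtain a \emph{continuation principle}: if $f(w,y)$ is analytic in $w$ on a connected open set, and affine in $y$ for $w$ in a non-empty open subset, then it is affine in $y$ for all $w$, with analytic coefficients.

Let $\Omega_k$ be the projection of $\Omega$ on the last $n-k$ coordinates, an open convex cone. For $y\in D_k$ the function
\[
F_k(w,y)=-\log E_Q[e^{-w\cdot X_{>k}}\mid y],\qquad F_n=0,
\]
is finite and analytic on $\Omega_k$. By dominated convergence, $F_k(\varepsilon w,y)\to0$ as $\varepsilon\downarrow0$.

The slopes $b_{k,j}$ are analytic on $\Omega$. The effect of a path $p$ is the integral of the one-form $\omega_p=b_p\,\dd B_{i_r}$ along $B(t)$, so each path contrast has an associated form. Let $\omega_k$ be the sum of $\omega_p$ over the paths that start at $k$. Then
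\begin{equation}\label{omega}
\omega_k=\dd B_k+\sum_{l>k}b_{l,k}\,\omega_l .
\end{equation}

\begin{lem}\label{lem:closed}
The form $\omega$ of an order-free path contrast is closed on $\Omega$.
\end{lem}
\begin{proof}
Take $B,e,e'\in\Omega$ and divide $(t_n,\tau]$ into three intervals of length $h$. Let $\beta$ equal $B/h$, $\varepsilon e/h$ and $\varepsilon e'/h$ on them, let $\beta_0$ be a large constant there, and let the hazard vanish earlier. This hazard is admissible. Exchanging the last two intervals preserves $H_\tau$. So the integral of $\omega$ round the parallelogram at $B$ with sides $\varepsilon e,\varepsilon e'$, which lies in $\Omega$, is zero. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $\dd\omega_B(e,e')=0$. As $\Omega$ spans $\R^n$, we get $\dd\omega_B=0$.
\end{proof}

\begin{lem}\label{lem:structure}
Let $Q$ be affine. There are analytic functions $U_n,\dots,U_1$ on $\Omega$ with
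\[
U_k=B_k+\sum_{l>k}\psi_{l,k}(U_l).
\]
Formula \eqref{affine} extends, with analytic coefficients, to an open interval $J_k\supset U_k(\Omega)$ whose closure contains $0$, and $\psi_{k,j}(u)\to0$ as $u\to0$. For $B\in\Omega$ the conditional mean of $X_k$ given $X_{<k}$ under $Q_B$ is affine, and
\[
b_{k,j}=\psi_{k,j}'(U_k),\qquad \omega_k=\dd U_k .
\]
\end{lem}
\begin{proof}
We show by downward induction that
\begin{equation}\label{Fk}
F_k(B_{>k},y)=\sum_{l>k}\Big\{\psi_{l,0}(U_l)+\sum_{j\le k}\psi_{l,j}(U_l)y_j\Big\}.
\end{equation}
This is trivial for $k=n$. Given \eqref{Fk}, the coefficient of $y_k$ in $B_ky_k+F_k$ is $U_k$. Integration over $y_k$ shows that $F_{k-1}$ is the sum of $\psi_k(U_k,\cdot)$ and the terms of \eqref{Fk} that do not contain $y_k$. Thus $\psi_k(\cdot,y)$ is finite on $U_k(\Omega)$, which is an open interval because $\partial U_k/\partial B_k=1$.

Let $J_k$ be the interior of the convex hull of $U_k(\Omega)$, the point $0$ and, if $k\ge2$, the interval in \eqref{affine}. On $J_k$ the function $\psi_k(\cdot,y)$ is finite and analytic, and it tends to $0$ at $0$. By continuation, \eqref{affine} holds on $J_k$. This gives \eqref{Fk} for $k-1$.

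Under $Q_B$, the law of $X_k$ given $y$ is $K_k(y,\cdot)$ tilted by $e^{-U_kx}$. Its mean is $\partial_u\psi_k(U_k,y)$, which gives the slopes. Finally, the $\dd U_k$ satisfy the recursion \eqref{omega}.
\end{proof}

\noindent\emph{(a) implies (b).} Lemma \ref{lem:structure} gives affine conditional means for $B\in\Omega$. For $B\in C$ and $e\in\Omega$ we have $B+\varepsilon e\in\Omega$. As $\varepsilon\downarrow0$, the conditional means converge for each $y$ by dominated convergence, so they are affine at $B$ too. For an admissible hazard $B(t)\in C$, since $H_t\ge0$. The coefficients are the least squares ones. They are continuous in $t$, and hence bounded, because $e^{-H_t}\le1$ is continuous in $t$ and the covariance matrices are non-singular.

\medskip
\noindent\emph{(b) implies (c).} By \eqref{decomp} and Lemma \ref{lem:key}, the cumulative hazard at $\tau$ under $Q(\cdot\mid y)$, $y\in D_m$, is affine in $y$. The coefficient of $y_j$ is
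\[
A_{m,j}=\int_0^\tau\Big(\theta_j-\sum_{j<k\le m}\theta_kb_{k,j}\Big)\dd t .
\]
It is a fixed linear combination of the cumulative hazards at an affine basis in $D_m$, so it is causal. Now $\int\Delta$ is a linear combination of $A_{j,j}=\int\theta_j$, of $A_{k-1,j}-A_{k,j}=\int\theta_kb_{k,j}$ and of $A_{n,j}=\int\beta_j$.

\medskip
\noindent\emph{(c) implies (d).} Take $V_k=1$ and $v_k=0$.

\medskip
\noindent\emph{(d) implies (a).} We prove by upward induction that $F_k(w,\cdot)$ is affine for all $w\in\Omega_k$. For $k=0$ there is nothing to prove. Let $1\le k<n$, write $z=(B_k,w)$ with $w=B_{>k}$, and assume that
\[
F_{k-1}(z,y)=f_0(z)+\sum_{j<k}f_j(z)y_j .
\]
Write $\partial_l=\partial/\partial B_l$, $g_j=\partial_kf_j$ and $g(z,y)=g_0(z)+\sum_{j<k}g_j(z)y_j$.

\emph{Step 1: an expression for $\omega_k$.} Under $Q_B$, given $X_{<k}=y$, the mean of $X_k$ is $g(z,y)$ and its covariance with $X_l$, $l\ge k$, is $-\partial_lg(z,y)$. In particular $b_{k,j}=g_j$, so $\rho_k$ depends on $z$ only. Let $W_1,\dots,W_n$ be the successive least squares residuals under $Q_B$. They are uncorrelated, and $X$ is a constant plus $(I-b)^{-1}W$, where $b$ is the strictly lower triangular matrix of slopes. The coefficient of $\dd B_l$ in $\omega_k$ is therefore
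\[
\big((I-b)^{-1}\big)_{l,k}=\frac{\operatorname{Cov}(X_l,W_k)}{\operatorname{Var}(W_k)}=\frac{\partial_lg(z,m)}{\partial_kg(z,m)},\qquad m=E_{Q_B}X_{<k}.
\]
The last equality uses that the conditional covariances are affine in $y$. Equivalently,
\begin{equation}\label{step1}
\dd g_0+\sum_{j<k}m_j\,\dd g_j=\Big(\partial_kg_0+\sum_{j<k}m_j\,\partial_kg_j\Big)\omega_k .
\end{equation}

\emph{Step 2: separation of variables.} Work on an open box in $\Omega$ on which $\rho_k\neq0$. The form $\rho_k\omega_k$ is closed by Lemma \ref{lem:closed} and contains no $\dd B_j$ with $j<k$. Hence its coefficients, and those of $\omega_k$, depend on $z$ only. For fixed $z$, the map $B_{<k}\mapsto m$ has the non-singular Jacobian $-\operatorname{Cov}(X_{<k})$, so $m$ ranges over an open set. Comparing coefficients of $m$ in \eqref{step1} gives
\begin{equation}\label{step2}
\dd g_j=(\partial_kg_j)\,\omega_k,\qquad 0\le j<k .
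\end{equation}
Thus $\dd\rho_k\wedge\omega_k=0$, and $0=\dd(\rho_k\omega_k)=\rho_k\,\dd\omega_k$. So $\omega_k$ is closed. Its $\dd B_k$ coefficient is one, and therefore $\omega_k=\dd u$ with $u=B_k+\varphi(w)$.

Use $(u,w)$ as coordinates for $z$ and pass to a box in these coordinates. By \eqref{step2}, each $g_j=\partial f_j/\partial u$ is a function of $u$ alone. Consequently
\[
F_{k-1}(z,y)=S(u,y)+R(w,y),
\]
with $S$ and $R$ affine in $y$.

\emph{Step 3: inversion.} Since $e^{-F_{k-1}(z,y)}=\int e^{-B_kx-F_k(w,y,x)}K_k(y,\dd x)$, we have
\[
e^{-S(u,y)}=\int e^{-ux}\exp\{\varphi(w)x+R(w,y)-F_k(w,y,x)\}\,K_k(y,\dd x).
\]
The left side does not involve $w$. A positive measure is determined by its Laplace transform on an open interval where the transform is finite. Fixing $w^\circ$ in the box, we obtain
\[
F_k(w,y,x)-F_k(w^\circ,y,x)=\{\varphi(w)-\varphi(w^\circ)\}x+R(w,y)-R(w^\circ,y)
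\]
for almost all $(y,x)$. By continuity in $w$, a countable dense set of values of $w$ provides one null set for the whole box. The left side is thus affine in $(y,x)$ on the box, and by continuation for all $w\in\Omega_k$. Taking $w=\varepsilon w^\circ$ and $\varepsilon\downarrow0$ shows that $F_k(w^\circ,\cdot)$ is affine. Hence every $F_k(w,\cdot)$ is affine, which completes the induction.

For any $k\le n$ we can now write $F_k(w,y,x)=r(w,y)+f(w)x$ with $r$ affine in $y$. Then
\[
\psi_k(B_k+f(w),y)=F_{k-1}(B_k,w,y)-r(w,y)
\]
is affine in $y$. Varying $B_k$ gives (a).

\medskip
For the last assertion of the theorem, Lemma \ref{lem:key} shows that $\psi_k(u,\cdot)$ is affine for $u$ in the range of $\Theta_k$. This range contains an open interval unless $\theta_k=0$ almost everywhere. \qed

\subsection*{Proof of Theorem \ref{thm:paths}}
(i) Let $\mathcal E$ be the real span of the forms $\dd B_j$ and $b_{k,j}\omega_k$. By \eqref{omega}, it consists of the forms of the contrasts $\int\Delta$. Its members are closed, since $b_{k,j}\omega_k=\dd\{\psi_{k,j}(U_k)\}$. We show that every closed linear combination of the $\omega_p$ lies in $\mathcal E$. An identity between such forms extends from $\Omega$ to $C$, because $b_{k,j}[B+\varepsilon e]\to b_{k,j}[B]$ for $B\in C$ and $e\in\Omega$. By Lemma \ref{lem:closed}, an order-free contrast then equals some $\int\Delta$, which is causal by Theorem \ref{thm:converse}. This will prove (i).

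Let $\mathcal P_k$ be the span of $\dd B_1,\dots,\dd B_n$ and of the $\omega_p$ whose path has a second node $i_2\ge k$. Then $\mathcal P_2$ contains all path forms and $\mathcal P_{n+1}\subset\mathcal E$. Assume that the closed members of $\mathcal P_{k+1}$ lie in $\mathcal E$, and let $\omega\in\mathcal P_k$ be closed. Collect the paths that begin with $j\to k$. As $\dd B_k$ equals $\omega_k$ minus the forms of the longer paths from $k$, we may write
\[
\omega=\sum_{j<k}c_jb_{k,j}\omega_k+\omega',\qquad \omega'=\sum_{j<k}\psi'_{k,j}(U_k)\,\eta_j+\zeta .
\]
Here $\zeta\in\mathcal P_{k+1}$, and $\eta_j\in\mathcal P_{k+1}$ is a combination of paths from $k$ with at least two nodes. The form $\omega'$ is closed and its $\dd B_k$ coefficient is constant. Hence none of its coefficients depends on $B_k$.

By Lemma \ref{lem:structure}, the coefficients of $\eta_j$ and $\zeta$ depend on $B_{>k}$ only. Use $u=U_k$ as a coordinate in place of $B_k$. On a box in the new coordinates, $\sum_j\psi'_{k,j}(u)\eta_j$ does not depend on $u$. Thus $\omega'=\sum_j\psi'_{k,j}(u^\circ)\eta_j+\zeta$ there for a fixed $u^\circ$, and by analyticity on all of $\Omega$. So $\omega'$ is a closed member of $\mathcal P_{k+1}$, and $\omega\in\mathcal E$.

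(ii) Put $l=i_r$. Under the stated condition, $\omega_p$ is a constant multiple of $\dd B_l$ or of $b_{l,i_{r-1}}\omega_l$, so it lies in $\mathcal E$. Conversely, if $b_p\,\dd B_l$ is closed, then $\partial_ib_p=0$ for $i\ne l$. Suppose that $j\to k$ is the first non-rigid arrow of $p$. Then $b_p=\psi'_{k,j}(U_k)\,h(B_{>k})$ with $h$ analytic and not identically zero. Hence $\partial_kb_p=\psi''_{k,j}(U_k)h\not\equiv0$. This forces $k=l$, and then $h$ is constant. For $i>l$, the equation $\partial_ib_p=0$ now gives $\partial_iU_l=0$, so $\omega_l=\dd B_l$. The $\omega_i$ are linearly independent at each point, so \eqref{omega} shows that $l$ has no child.

(iii) If all single path effects are causal, so are their sums, and $Q$ is affine by Theorem \ref{thm:converse}. Apply (ii) to paths with two nodes for necessity, and to all paths for sufficiency. For affine $Q$, all single path effects are then causal exactly when every arrow into a node with a child is rigid. By Lemma \ref{lem:structure}, all arrows into $k$ are rigid exactly when $\psi_k(u,y)=\psi_{k,0}(u)+u\sum_jc_jy_j$ on $J_k$ for constants $c_j$. By uniqueness of Laplace transforms, this says that $X_k-\sum_jc_jX_j$ is independent of $X_{<k}$. \qed

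\subsection*{Proof of Theorem \ref{thm:cont}}
Integrals $\int_0^s\cdots\dd X$ are over $(0,s]$. We use the stochastic Fubini theorem \cite[Theorem IV.64]{protter}, by which integration of a bounded measurable deterministic function against a semimartingale and against a finite measure may be interchanged. Put
\[
\psi^k_s(u,x)=ua^k_s(x)-\tfrac12u^2c^k_s(x)-\int(e^{-uz}-1+uz)\,\nu^k_s(x,\dd z).
\]
The next lemma follows a standard argument; compare \cite{kl}.

\begin{lem}\label{lem:mart}
For bounded measurable deterministic $u_1,\dots,u_d$, the process
\[
M_s=\exp\Big(-\sum_k\int_0^su_k(r)\,\dd X^k_r+\sum_k\int_0^s\psi^k_r(u_k(r),X)\,\dd r\Big)
\]
is a martingale. Under the law with density process $M$, the drift of $X^k$ is $\partial_u\psi^k_s(u_k(s),X)$.
\end{lem}
\begin{proof}
By It\^o's formula and the absence of covariation, $M$ is the stochastic exponential of a local martingale. Stop at the first time $\sigma_m$ that $|X|\ge m$. By \eqref{growth}, this local martingale then has bounded predictable quadratic variation, so the stopped $M$ is a martingale and defines a law $Q^{(m)}$. By Girsanov's theorem \cite[Theorem III.3.24]{js}, under $Q^{(m)}$ and up to $\sigma_m$, $X^k$ has drift $\partial_u\psi^k_s(u_k(s),X)$, diffusion coefficient $c^k_s$ and jump intensity $e^{-u_k(s)z}\nu^k_s$. These satisfy \eqref{growth} with a constant that does not depend on $m$. The inequalities of Doob and Gronwall bound the $Q^{(m)}$-mean of $\sup_{s\le\sigma_m\wedge\tau}|X_s|^2$ uniformly in $m$. Hence $E_QM_\tau\ge Q^{(m)}(\sigma_m>\tau)\to1$. So $M$ is a martingale, and Girsanov's theorem applies without stopping.
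\end{proof}

\emph{Step 1: decomposition of the hazard.} A linear functional of the past equals its step response at $0$ times $X_0$, plus the integral of its step response against $\dd X$. Equation \eqref{volterra} and Fubini's theorem therefore give, under both $Q$ and $\tilde Q$,
\begin{equation}\label{c1}
\alpha_q(X)=\gamma(q)+\theta(0,q)\cdot X_0+\sum_k\int_0^q\theta_k(r,q)\{\dd X^k_r-b^k_{r,q}(X)\dd r\},
\end{equation}
where $\gamma(q)=\beta_0(q)+\sum_k\int_0^q\theta_k(r,q)b_{k,0}(r,q)\dd r$. Define
\begin{gather*}
\Theta_k(s,t)=\int_s^t\theta_k(s,q)\dd q,\qquad G^k_{s,t}(x)=\int_s^t\theta_k(s,q)b^k_{s,q}(x)\dd q,\\
\Gamma_t=\int_0^t\{\gamma(q)+\theta(0,q)\cdot X_0\}\dd q,\qquad
L_{s,t}=\sum_k\int_0^s\{\Theta_k(r,t)\dd X^k_r-G^k_{r,t}(X)\dd r\}.
\end{gather*}
Integration of \eqref{c1} over $q$ gives $H_t(X)=\Gamma_t+L_{t,t}$.

\emph{Step 2: the law of the survivors.} By \eqref{growth}, $\sup_s|X_s|^2$ and the quadratic variations of $X$ are $Q$-integrable. They are $Q_q$-integrable too, as $Q_q$ has a bounded density. By (L$'$), the integrals in \eqref{c1} are then $Q_q$-martingales in their upper limit. So $E_{Q_q}[\alpha_q\mid\mathcal F_s]$ is the right side of \eqref{c1} with upper limit $s\wedge q$.

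Using a regular conditional distribution, $q\mapsto E_Q[e^{-H_q}\mid\mathcal F_s]$ is positive and absolutely continuous. By Bayes' rule its logarithmic derivative is $-E_{Q_q}[\alpha_q\mid\mathcal F_s]$. Integrating over $q\le t$, we find
\[
E_Q[e^{-H_t}\mid\mathcal F_s]=\exp(-\Gamma_t-L_{s,t}),\qquad s\le t .
\]
In particular $P(T>t\mid X_0)=e^{-\Gamma_t}$, and $e^{-L_{s,t}}$ is a martingale in $s$.

Let $M$ be as in Lemma \ref{lem:mart} with $u=\Theta(\cdot,t)$. Then $e^{-L_{s,t}}=M_sA_s$, where $A$ is continuous, of finite variation, and $A_0=1$. Integration by parts shows that $\int M_-\dd A$ is a continuous local martingale of finite variation. It vanishes, so $A=1$. Thus, apart from a factor depending on $X_0$, $M$ is the density process of $Q_t$. Lemma \ref{lem:mart} and (L$'$) give
\begin{equation}\label{c2}
\partial_u\psi^k_s(\Theta_k(s,t),X)=b^k_{s,t}(X)\qquad Q\text{-a.s., for almost all }s\le t .
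\end{equation}

\emph{Step 3: the intervention.} By positivity, for almost all $(s,t)$, \eqref{c2} holds $\tilde Q$-almost surely with $X+v_k$ in place of $X$. By Fubini's theorem, for almost every path and $s$ it holds for almost all $t$. Multiply by $\theta_k(s,t)$ and integrate in $t$. Since $\Theta_k(s,s)=0$, the chain rule gives
\[
\psi^k_s(\Theta_k(s,t),X+v_k)=G^k_{s,t}(X+v_k)=G^k_{s,t}(X)+\int_s^t\theta_k(s,q)\ell^k_{s,q}(v_k)\dd q .
\]
Apply Lemma \ref{lem:mart} to $\tilde Q$, for which $\psi^k_s(u,X)$ is replaced by $uV_k(s)+\psi^k_s(u,X+v_k)$. With $u=\Theta(\cdot,t)$, the resulting martingale has terminal value
\[
\tilde M_t=e^{-L_{t,t}+\delta_t},\qquad
\delta_t=\sum_k\int_0^t\!\!\int_0^q\theta_k(s,q)\{V_k(s)+\ell^k_{s,q}(v_k)\}\dd s\,\dd q .
\]
As $E_{\tilde Q}[\tilde M_t\mid X_0]=1$, Step 1 gives
\[
E_{\tilde Q}\big[e^{-H_t(X+v_N)}\mid X_0\big]=\exp\Big(-\Gamma_t-\delta_t-\int_0^t\ell^N_q(v_N)\dd q\Big).
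\]
Comparison with $e^{-\Gamma_t}$ proves the theorem. \qed

\subsection*{Proof of Proposition \ref{prop:count}}
Fix $t$, let $k$ run over the counting components, and consider
\[
u_j(r)=\int_r^t\beta_j(r,q)\dd q+\sum_k\int_r^t\big(1-e^{-u_k(s)}\big)g_{k,j}(r,s)\dd s .
\]
Equations of this type are classical for Hawkes processes \cite{ho}. The function $1-e^{-u}$ is non-negative, bounded and Lipschitz for $u\ge0$. Picard iteration from zero therefore gives a bounded non-negative solution for the counting components $j$, measurable in $(r,t)$. The equation then defines $u_j$ for the baseline components.

For a counting component, $\psi^k_s(u,X)=(1-e^{-u})\lambda^k_s$. Integrate the equation against $\dd X^j_r$ and sum over $j$. By Fubini's theorem,
\[
H_t(X)-\sum_k\int_0^tu_k(s)\dd X^k_s+\sum_k\int_0^t\big(1-e^{-u_k(s)}\big)\lambda^k_s\,\dd s
\]
is a function of $X_0$ alone. So $e^{-H_t}$ is a function of $X_0$ times the variable $M_t$ of Lemma \ref{lem:mart}. Under $Q_t$ the drift of $X^k$ is therefore $e^{-u_k(s)}\lambda^k_s$, which has the form required in (L$'$). The baseline components have drift zero. \qed

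\end{document}
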